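\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{dfn}{Definition}[section]
\def\1{\mathbf{1}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}

\begin{document}

\title{Learning as well as the oracle Gibbs measure\\ with Bernstein Pivot Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a randomized online procedure for model selection aggregation, Bernstein Pivot Aggregation (BPA). It needs $O(M)$ operations per round and $O(M)$ memory for a dictionary of $M$ learners. For iid data and a Lipschitz strongly convex loss, or a bounded exp-concave loss, its risk at time $n$ is stochastically smaller than the risk of a learner drawn from the Gibbs measure of the \emph{true} risks, at an inverse temperature proportional to $n$. The comparison holds for every prior and at every quantile, with no remainder term. Up to numerical constants, it implies the optimal deviation bound of Bernstein Online Aggregation (BOA), and also the local bounds and the exponential rates known for the batch $Q$-aggregation estimator. It further implies that the positive parts of the excess risks, summed over an infinite horizon, are of order $\log(M)+x$ with probability $1-e^{-x}$. We show that the order of the temperature is optimal and that randomization is necessary. We also show that the last iterate of BOA is not optimal in deviation, which answers a question of Wintenberger.
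\end{abstract}

\section{Introduction and main results}

Let $(X_t,Y_t)_{t\ge1}$ be independent copies of a pair $(X,Y)$, revealed one at a time. A learner is a function $f$ of $X$ with values in an interval $\mathcal C\subset\R$. Its risk for a loss $\ell$ is
\[
R(f)=\E[\ell(Y,f(X))].
\]
We are given a dictionary of learners $(f_j)_{j\in\Theta}$, with risks $R_j=R(f_j)$, and a prior probability $\pi$ on $\Theta$. We write $J$ for a random index and $R^*=\inf_jR_j$. The main example, which we call the \emph{finite case}, is $\Theta=\{1,\ldots,M\}$ with the uniform prior. Any measurable space $\Theta$ is allowed if $(j,x)\mapsto f_j(x)$ is measurable.

An online procedure returns at each time $t\ge0$ a learner $\hat f_t$ built from the first $t$ observations, and possibly from independent random draws. Its predictive risk $R(\hat f_t)$ is a random variable, and probabilities below refer to both sources of randomness. The model selection aggregation Problem (MS) is to make the excess risk $R(\hat f_n)-R^*$ small. Its minimax rate in the finite case is $\log(M)/n$, see \cite{tsy}.

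Wintenberger \cite{win} showed that this rate can be reached in deviation by a recursion of cost $O(M)$ per round, Bernstein Online Aggregation (BOA). He works under the following condition.
\begin{description}
\item[(LIST)] For every $y$, the function $\ell(y,\cdot)$ is $C_b$-Lipschitz and $C_\ell$-strongly convex on $\mathcal C$.
\end{description}
His main result, \cite[Theorem 4.4]{win}, states that the iterates of BOA and their average $\bar f$ satisfy, with probability at least $1-2e^{-x}$,
\begin{equation}\label{eq:boa}
R(\bar f)-R^*\le\frac1{n+1}\sum_{t=0}^n\big(R(\hat f_t)-R^*\big)\le16(e-1)\frac{C_b^2}{C_\ell}\,\frac{2\log(M)+3x}{n+1}.
\end{equation}
The batch procedures of \cite{aud07,lm,lr} reach the same rate. Van der Hoeven, Zhivotovskiy and Cesa-Bianchi \cite{hzc} obtained it with an online procedure for bounded exp-concave losses.

The rate in \eqref{eq:boa} cannot be improved in the worst case, but it ignores the values of the risks $R_j$. These are summarized by the \emph{oracle Gibbs measure} at inverse temperature $\beta\ge0$,
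\[
\rho_\beta(dj)=\frac{e^{-\beta R_j}\,\pi(dj)}{\E_\pi[e^{-\beta R_J}]},
\]
which underlies Catoni's localization method \cite{cat04,cat07}. Two refinements of the worst case rate are closest to our work. Both concern the bounded square loss and versions of the $Q$-aggregation estimator, which solves an optimization problem on the whole sample. Mourtada, Va\v{s}kevi\v{c}ius and Zhivotovskiy \cite[Theorem 3]{mvz} proved the local bound
\begin{equation}\label{eq:mvz}
R(\hat f_n)\le\E_{\rho_{cn}}[R_J]+C\,\frac{1+x}{n}\qquad\text{with probability at least }1-e^{-x}.
\end{equation}
H{\o}gsgaard, Rebeschini and Wegel \cite{hrw} proved in the finite case that optimality in deviation is compatible with the exponential rate
\begin{equation}\label{eq:hrw}
\P(R(\hat f_n)>R^*)\le C'e^{-c'n},
\end{equation}
where $c'$ and $C'$ depend on the distribution and on the dictionary. They also showed that \eqref{eq:hrw} fails for the averaged procedures of \cite{win,hzc} and for the star algorithm of \cite{aud07}.

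The bound \eqref{eq:mvz} compares the risk with the mean of $R_J$ under the Gibbs measure, up to a remainder. We compare the two distributions themselves.

\begin{dfn}\label{def}
A random learner $\hat f$ is \emph{Gibbs dominated at level $\beta$} if
\[
\P(R(\hat f)>r)\le\rho_\beta(R_J>r)\qquad\text{for all }r\in\R.
\]
\end{dfn}

Equivalently, $\E[\varphi(R(\hat f))]\le\E_{\rho_\beta}[\varphi(R_J)]$ for every nondecreasing function $\varphi$. For every monotone criterion, such a learner does at least as well as an oracle who knows all the risks and draws an index from $\rho_\beta$.

We need less than {\bf (LIST)}. For $j,k\in\Theta$, set
\[
f_{jk}=\frac{f_j+f_k}2,\qquad z_{jk}=\ell(Y,f_j(X))-\ell(Y,f_k(X)),\qquad d_{jk}^2=\E[z_{jk}^2].
\]
The losses of the learners $f_{jk}$ are assumed integrable, and our condition is the following.
\begin{description}
\item[(MID)] There is $\kappa>0$ such that, for all $j,k\in\Theta$, we have $|z_{jk}|\le2/\kappa$ everywhere and
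\[
R(f_{jk})\le\frac{R_j+R_k}2-\frac\kappa8\,d_{jk}^2 .
\]
\end{description}
Condition {\bf (LIST)} implies {\bf (MID)} with $\kappa=C_\ell/C_b^2$, and bounded exp-concave losses satisfy {\bf (MID)} too (Lemma \ref{le:mid}). No Bernstein condition and no convexity of the dictionary are assumed.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.94\textwidth}
{\it Parameters:} the prior $\pi$, $\eta=\kappa/50$ and $\lambda=1.02\,\eta^2$.

\smallskip
{\it Block rule}, on $2m$ observations numbered $1,\ldots,2m$:
\begin{enumerate}
\item During the first half, compute recursively
\[
w_j=\exp\Big(-\eta\sum_{t=1}^m\ell(Y_t,f_j(X_t))\Big),\qquad j\in\Theta.
\]
Draw a pivot $K$ from the law proportional to $w_k\,\pi(dk)$.
\item During the second half, compute recursively, for $k=K$ only,
\[
D_{kl}=\lambda\sum_{t=m+1}^{2m}\big(\ell(Y_t,f_k(X_t))-\ell(Y_t,f_l(X_t))\big)^2,\qquad l\in\Theta.
\]
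Draw $L$ from the law proportional to $w_l\,e^{D_{Kl}}\,\pi(dl)$.
\item Return $\hat g=f_L$ with probability $e^{-2D_{KL}}$, and $\hat g=f_{KL}$ otherwise.
\end{enumerate}
{\it Online procedure:} let $\hat f_0=\hat f_1$ be any element of the dictionary. For $i\ge1$, apply the block rule with fresh draws to the $2^i$ observations of indices $2^i-1,\ldots,2^{i+1}-2$. Call the output $\hat g_i$ and set
\[
\hat f_t=\hat g_i\qquad\text{for }\ 2^{i+1}-2\le t\le2^{i+2}-3.
\]
\end{minipage}}
\caption{The BPA procedure}
\label{fig}
\end{figure}

Figure \ref{fig} defines Bernstein Pivot Aggregation (BPA). It reads each observation once and uses neither the horizon nor a confidence level. In the finite case it stores $O(M)$ numbers and performs $O(M)$ operations per round, as BOA does. Each prediction involves at most two elements of the dictionary. Our main result is the following.

\begin{thm}\label{th:main}
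Under {\bf (MID)}, for every prior $\pi$ and every $n\ge2$, the learner $\hat f_n$ of the BPA procedure is Gibbs dominated at level $\beta=\kappa n/800$:
\[
\P(R(\hat f_n)>r)\le\frac{\E_\pi[e^{-\beta R_J}\1_{R_J>r}]}{\E_\pi[e^{-\beta R_J}]}\qquad\text{for all }r\in\R.
\]
\end{thm}

In the finite case, with $\Delta_j=R_j-R^*$, it follows that
\begin{equation}\label{eq:tail}
\P(R(\hat f_n)-R^*>u)\le\sum_{j:\,\Delta_j>u}e^{-\kappa n\Delta_j/800}\qquad\text{for all }u\ge0.
\end{equation}
Bounding the sum by $Me^{-\kappa nu/800}$ gives the optimal rate in deviation. Taking $u=0$ gives \eqref{eq:hrw}, with an exponent linear in the gaps. The local bound \eqref{eq:mvz} also follows, see Corollary \ref{co}. Thus \eqref{eq:mvz} and \eqref{eq:hrw} hold for one single-pass procedure and for all losses satisfying {\bf (MID)}.

The theorem says more than these bounds together. Suppose that the gaps are $0$, $1/n$ and $1/\sqrt n$. By \eqref{eq:tail}, the excess risk is at most $1/n$ with probability at least $1-e^{-\kappa\sqrt n/800}$. At this confidence, \eqref{eq:boa} and \eqref{eq:mvz} only give the order $1/\sqrt n$, while \eqref{eq:hrw} only concerns the level $u=0$.

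No constant is lost in Definition \ref{def}, and for this reason the contributions of the successive blocks telescope. This gives our second result, on the cumulative predictive risk.

\begin{thm}\label{th:cum}
Assume {\bf (MID)}, and let $x>0$ and $r\in\R$ with $\pi(R_J\le r)>0$. With probability at least $1-e^{-x}$, the BPA procedure satisfies
\[
\sum_{t=0}^\infty\big(R(\hat f_t)-r\big)_+\le\frac{800\big(\log(1/\pi(R_J\le r))+x\big)+4}{\kappa}.
\]
\end{thm}

In the finite case under {\bf (LIST)}, the choice $r=R^*$ gives
\[
\sum_{t=0}^\infty\big(R(\hat f_t)-R^*\big)_+\le\frac{C_b^2}{C_\ell}\big(800(\log(M)+x)+4\big).
\]
This implies \eqref{eq:boa} for BPA, for all $n$ at once and with a larger numerical constant. It is stronger than \eqref{eq:boa}, where the rounds in which the aggregate beats the dictionary may pay for the other rounds. BOA does rely on this compensation. Wintenberger asks, after \cite[Theorem 4.4]{win}, whether the last iterate of BOA is optimal in deviation. Theorem \ref{th:boa} shows that it is not: its excess risk can be at least $3/4$ infinitely often, almost surely.

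Theorem \ref{th:low} shows that Theorem \ref{th:main} is sharp in two respects. No procedure can guarantee a level larger than $32\kappa n$, and no deterministic procedure can guarantee any level at all. In particular, BOA, the star algorithm and $Q$-aggregation are not Gibbs dominated.

The ingredients of BPA have earlier sources. Choosing one learner and then a partner for it is the principle of Audibert's star algorithm \cite{aud07}. Midpoints were used to exploit curvature in \cite{men,krv,hzc}. Penalizing the weights by squared loss differences is the second order correction of \cite{win}, see also \cite{cms}. In \cite{aud09} such a penalty is computed relative to a randomly drawn learner. Rewarding the spread of a mixture is the mechanism of $Q$-aggregation \cite{lr}. BPA uses the second order term with both signs: it gives the mass $w_le^{-D_{Kl}}$ to $f_l$, and the rest of $w_le^{D_{Kl}}$ to the midpoint. This combination and the resulting stochastic domination are, to our knowledge, new.

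Like \cite[Theorem 4.4]{win}, our results concern iid data and a known constant $\kappa$. We do not treat convex aggregation, and we have not optimized the numerical constants. For $\alpha$-exp-concave losses whose range is much larger than $1/\alpha$, the worst case bound of \cite{hzc} has a smaller coefficient in front of $\log(M)$ than ours.

Section \ref{sec:pre} collects three elementary facts. Section \ref{sec:block} proves the domination for one block. Section \ref{sec:opt} derives Theorems \ref{th:main} and \ref{th:cum} and proves the negative results.

\section{Preliminaries}\label{sec:pre}

\subsection{Losses satisfying the midpoint condition}

\begin{lemma}\label{le:mid}
Condition {\bf (MID)} holds with $\kappa=C_\ell/C_b^2$ under {\bf (LIST)}. It holds with $\kappa=\frac12\min(\alpha,1/B)$ if $e^{-\alpha\ell(y,\cdot)}$ is concave on $\mathcal C$ for all $y$ and $|z_{jk}|\le B$ for all $j,k$.
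\end{lemma}

\begin{proof}
Let $\Gamma=\frac12\ell(Y,f_j(X))+\frac12\ell(Y,f_k(X))-\ell(Y,f_{jk}(X))$. Under {\bf (LIST)},
\[
\Gamma\ge\frac{C_\ell}8(f_j(X)-f_k(X))^2\ge\frac{C_\ell}{8C_b^2}z_{jk}^2 .
\]
At interior points $a<a'$ of $\mathcal C$, subgradients of $\ell(y,\cdot)$ differ by at least $C_\ell(a'-a)$ and by at most $2C_b$. So $\mathcal C$ has length at most $2C_b/C_\ell$, and $|z_{jk}|\le2C_b^2/C_\ell$.

In the second case, the loss is also $\alpha'$-exp-concave for $\alpha'=\min(\alpha,1/B)$. Hence $e^{\alpha'\Gamma}\ge\cosh(\alpha'z_{jk}/2)$. Since $\log\cosh(u)\ge u^2/4$ for $|u|\le1/2$, we get $\Gamma\ge\alpha'z_{jk}^2/16=\kappa z_{jk}^2/8$. Finally $B\le1/\alpha'\le2/\kappa$.
\end{proof}

\subsection{The odds of the Gibbs measure}

Fix $r\in\R$, let $A=\{j:R_j\le r\}$ and suppose $\pi(A)>0$. With the increasing concave function $\phi(u)=u/(1+u)$, we have
\begin{equation}\label{eq:odds}
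\rho_\beta(R_J>r)=\phi(O_\beta),\qquad O_\beta=\frac{\int_{A^c}e^{-\beta(R_l-r)}\,\pi(dl)}{\int_Ae^{\beta(r-R_j)}\,\pi(dj)}.
\end{equation}
The odds $O_\beta$ are nonincreasing in $\beta$. If $\pi(A)=0$, then $\rho_\beta(R_J>r)=1$ for all $\beta$. Therefore domination at one level implies domination at all smaller levels.

\subsection{The expectation of a ratio}

The next lemma is a form of the classical concavity of the harmonic mean. It reduces a random normalizing constant to pairwise comparisons.

\begin{lemma}\label{le:ratio}
Let $\mu$ be a finite measure. Let $N\ge0$ and $H_j>0$ be jointly measurable random variables. Let $a\ge0$ and $c_j>0$ be deterministic, with $0<\int c_j\,\mu(dj)<\infty$. If $\E[N/H_j]\le a/c_j$ for all $j$, then
\[
\E\left[\frac N{\int H_j\,\mu(dj)}\right]\le\frac a{\int c_j\,\mu(dj)}.
\]
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality,
\[
\frac N{\int H_j\,\mu(dj)}\le\frac{\int c_j^2\,(N/H_j)\,\mu(dj)}{\big(\int c_j\,\mu(dj)\big)^2}.
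\]
Take expectations and use Tonelli's theorem.
\end{proof}

\section{Gibbs domination for one block of the BPA procedure}\label{sec:block}

We now study the block rule of Figure \ref{fig}. It is also the natural version of BPA when the sample size is known.

\begin{thm}\label{th:block}
Under {\bf (MID)}, the output $\hat g$ of the block rule on $2m$ observations is Gibbs dominated at level $\beta=\eta m/2=\kappa m/100$.
\end{thm}

\begin{proof}
Fix $r\in\R$ and let $A=\{j:R_j\le r\}$. We may assume $\pi(A)>0$. The variables $D_{kl}$ are defined for all pairs $(k,l)$, although the algorithm computes only one row. Loss differences are bounded, so all the integrals over $\Theta$ below are finite. Set
\[
s_j=(R_j-r)_+,\qquad v_{jk}=0.508\,m\eta^2d_{jk}^2,\qquad
\tau_{kl}=\begin{cases}1&\text{if }R(f_{kl})>r,\\-1&\text{otherwise.}\end{cases}
\]
These quantities are deterministic. The curvature in {\bf (MID)} is used only through the implication
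\begin{equation}\label{eq:geo}
\tau_{kl}=1\quad\Longrightarrow\quad d_{kl}^2\le\frac4\kappa(s_k+s_l).
\end{equation}

\medskip\noindent{\it Step 1: reduction to the odds of failure.}
We call failure the event $\{R(\hat g)>r\}$. Condition on all the observations and on $K=k$. Up to a common normalizing factor, the rule gives the mass $w_le^{-D_{kl}}\pi(dl)$ to $f_l$ and the mass $w_l(e^{D_{kl}}-e^{-D_{kl}})\pi(dl)$ to $f_{kl}$. The mass of failure is therefore $F_k=\int w_lN_{kl}\,\pi(dl)$, where
\[
N_{kl}=\1_{A^c}(l)\,e^{-D_{kl}}+\1_{\tau_{kl}=1}\big(e^{D_{kl}}-e^{-D_{kl}}\big)=e^{\tau_{kl}D_{kl}}-\1_A(l)\,e^{-D_{kl}}\ge0.
\]
An index $j\in A$ contributes $w_je^{-D_{kj}}$ to the mass of success if $\tau_{kj}=1$, and $w_je^{D_{kj}}$ if $\tau_{kj}=-1$. So the mass of success is at least
\[
G_k=\int_Aw_j\,e^{-\tau_{kj}D_{kj}}\,\pi(dj)>0,
\]
and the conditional probability of failure is at most $\phi(F_k/G_k)$. By Jensen's inequality, $\P(R(\hat g)>r)\le\phi(\E[F_K/G_K])$. In view of \eqref{eq:odds}, it suffices to prove
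\begin{equation}\label{eq:goal}
\E[F_K/G_K]\le O_\beta .
\end{equation}

\medskip\noindent{\it Step 2: an estimate for three indices.}
Define the nonnegative numbers
\[
a_l=\tfrac13(e^{\beta s_l}-1)+\1_{A^c}(l),\qquad b_l=\tfrac23(e^{\beta s_l}-1),
\]
and note that $a_l+b_l=e^{\beta s_l}\1_{A^c}(l)$. We claim that for all $k,l\in\Theta$ and $j\in A$,
\begin{equation}\label{eq:three}
\E\big[N_{kl}\,e^{\tau_{kj}D_{kj}}\big]\le(a_l+b_k)\,e^{-\max(v_{jk},v_{jl})}.
\end{equation}
The variables $U=\lambda z_{kl}^2$ and $V=\lambda z_{kj}^2$ take values in $[0,h]$, with $h=4\lambda/\kappa^2=0.001632$. Put
\[
q=\E[e^{-U-V}]\ge e^{-2h},\qquad T=(1+\tau_{kl})U+(1+\tau_{kj})V\ge0.
\]
We use the second expression of $N_{kl}$, the bound $\tau_{kj}\ge-1$ in the subtracted term, and the independence of the observations. This gives
\begin{equation}\label{eq:prod}
\E\big[N_{kl}\,e^{\tau_{kj}D_{kj}}\big]\le\big(\E[e^{T-U-V}]\big)^m-\1_A(l)\,q^m .
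\end{equation}
Since $T-U-V\le2h$, the mean value theorem gives $e^{T-U-V}\le e^{-U-V}+e^{2h}T$. Hence
\[
\E[e^{T-U-V}]\le q+e^{2h}\E[T]\le q\exp\big(e^{4h}\E[T]\big).
\]
By \eqref{eq:geo} and $s_j=0$, we have $\E[T]\le8\lambda(2s_k+s_l)/\kappa$. Moreover,
\[
24\,e^{4h}m\lambda/\kappa=0.4896\,e^{4h}\eta m\le\eta m/2=\beta .
\]
The right-hand side of \eqref{eq:prod} is thus at most
\[
q^m\Big(e^{\beta(2s_k+s_l)/3}-\1_A(l)\Big)\le q^m\Big(\tfrac23e^{\beta s_k}+\tfrac13e^{\beta s_l}-\1_A(l)\Big)=q^m(a_l+b_k),
\]
by convexity of the exponential. It remains to bound $q^m$. We have $e^{-y}\le1-e^{-2h}y$ on $[0,2h]$, and $1.02\,e^{-2h}\ge1.016$. Therefore
\[
q^m\le\exp\big(-1.016\,m\eta^2(d_{kl}^2+d_{kj}^2)\big).
\]
As $z_{jl}=z_{jk}+z_{kl}$, both $d_{jl}^2$ and $d_{jk}^2$ are at most $2(d_{kl}^2+d_{kj}^2)$. So $q^m\le e^{-\max(v_{jk},v_{jl})}$, which proves \eqref{eq:three}.

\medskip\noindent{\it Step 3: integration over the second half of the block.}
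Let $\E'$ denote the expectation given the first $m$ observations. The weights $w$ are then fixed, and \eqref{eq:three} holds for $\E'$ because the two halves are independent. Put
\[
W=\int w_k\,\pi(dk),\qquad S_l=\int_Aw_j\,e^{v_{jl}}\,\pi(dj).
\]
Apply Lemma \ref{le:ratio} with $\mu(dj)=w_j\pi(dj)$ on $A$, $N=N_{kl}$, $H_j=e^{-\tau_{kj}D_{kj}}$, $a=a_l+b_k$ and $c_j=e^{\max(v_{jk},v_{jl})}$. We obtain
\[
\E'\Big[\frac{N_{kl}}{G_k}\Big]\le\frac{a_l+b_k}{\max(S_k,S_l)}\le\frac{a_l}{S_l}+\frac{b_k}{S_k}.
\]
Given all the observations, the pivot has the law $w_k\pi(dk)/W$. Consequently,
\begin{align}
\E'\Big[\frac{F_K}{G_K}\Big]&\le\iint\frac{w_kw_l}W\Big(\frac{a_l}{S_l}+\frac{b_k}{S_k}\Big)\pi(dk)\,\pi(dl)\notag\\
&=\int(a_l+b_l)\frac{w_l}{S_l}\,\pi(dl)=\int_{A^c}e^{\beta s_l}\,\frac{w_l}{S_l}\,\pi(dl).\label{eq:half}
\end{align}

\medskip\noindent{\it Step 4: integration over the first half of the block.}
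We have $|\eta z_{lj}|\le0.04$, and Taylor's formula gives $e^y\le1+y+0.508\,y^2$ for $|y|\le0.04$. Since $\eta m=2\beta$,
\[
\E[w_l/w_j]=\big(\E[e^{-\eta z_{lj}}]\big)^m\le\exp\big(-2\beta(R_l-R_j)+v_{jl}\big).
\]
For $l\in A^c$ and $j\in A$ we have $R_l-R_j=s_l+(r-R_j)$ with $r-R_j\ge0$, so that
\[
\E\Big[\frac{w_l}{w_je^{v_{jl}}}\Big]\le\frac{e^{-2\beta s_l}}{e^{\beta(r-R_j)}}.
\]
Lemma \ref{le:ratio}, with $\mu=\pi$ on $A$, $N=w_l$ and $H_j=w_je^{v_{jl}}$, yields
\[
\E\Big[\frac{w_l}{S_l}\Big]\le\frac{e^{-2\beta s_l}}{\int_Ae^{\beta(r-R_j)}\,\pi(dj)},\qquad l\in A^c.
\]
Taking the expectation in \eqref{eq:half} now gives \eqref{eq:goal}.
\end{proof}

The proof shows the role of the two signs. The noise in the comparison of a bad index $l$ with a good index $j$ costs $v_{jl}$. Through the pivot, this cost is split between the pairs $(k,l)$ and $(k,j)$. The first part is paid by the penalty $e^{-D_{kl}}$ on $f_l$, and the second by the reward $e^{D_{kj}}$. This fails only when a midpoint is bad. By \eqref{eq:geo}, the corresponding squared distance is then controlled by the gaps, and it is absorbed by lowering the inverse temperature from $\eta m$ to $\eta m/2$.

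\section{Optimality of the BPA procedure}\label{sec:opt}

\subsection{Bounds on the predictive risk of the last iterate}

For $i\ge0$, set $\beta_i=\kappa2^{i+2}/800$. Block $i\ge1$ has $m=2^{i-1}$. By Theorem \ref{th:block}, its output $\hat g_i$ is Gibbs dominated at level $\beta_i$.

\begin{proof}[Proof of Theorem \ref{th:main}]
For $n\ge2$ we have $\hat f_n=\hat g_i$ for some $i\ge1$ with $n<2^{i+2}$. Thus $\beta_i\ge\kappa n/800$, and we conclude by the monotonicity in \eqref{eq:odds}.
\end{proof}

Inequality \eqref{eq:tail} follows because $\sum_je^{-\beta\Delta_j}\ge1$. For general priors we obtain the local and the global entropic bounds. We denote the relative entropy by $\mathcal K$.

\begin{cor}\label{co}
Assume {\bf (MID)}, and let $n\ge2$, $\beta=\kappa n/800$ and $x>0$. Then $\E[R(\hat f_n)]\le\E_{\rho_\beta}[R_J]$. Moreover, each of the inequalities
\[
R(\hat f_n)\le\E_{\rho_{\beta/2}}[R_J]+\frac{2x}\beta,\qquad
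R(\hat f_n)\le\inf_Q\Big\{\E_Q[R_J]+\frac{\mathcal K(Q,\pi)+x}\beta\Big\}
\]
holds with probability at least $1-e^{-x}$. The infimum is over all probability measures on $\Theta$.
\end{cor}

\begin{proof}
The bound in expectation is immediate from Theorem \ref{th:main}. By the same theorem and Jensen's inequality,
\[
\E\big[e^{\beta R(\hat f_n)/2}\big]\le\frac{\E_\pi[e^{-\beta R_J/2}]}{\E_\pi[e^{-\beta R_J}]}=\frac1{\E_{\rho_{\beta/2}}[e^{-\beta R_J/2}]}\le\exp\Big(\frac\beta2\,\E_{\rho_{\beta/2}}[R_J]\Big).
\]
Similarly, for every $Q$,
\[
\E\big[e^{\beta R(\hat f_n)}\big]\le\frac1{\E_\pi[e^{-\beta R_J}]}\le\exp\big(\beta\,\E_Q[R_J]+\mathcal K(Q,\pi)\big),
\]
where the last inequality is a rewriting of $\mathcal K(Q,\rho_\beta)\ge0$. Take the infimum over $Q$, and apply Markov's inequality to both displays.
\end{proof}

\subsection{Bounds on the cumulative predictive risk}

\begin{proof}[Proof of Theorem \ref{th:cum}]
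Let $s_j=(R_j-r)_+$ and $Z(\beta)=\E_\pi[e^{-\beta s_J}]$, so that $\pi(R_J\le r)\le Z(\beta)\le1$. The learner $\hat g_i$ is used during $2^{i+1}$ rounds, and $\kappa2^{i+1}/800=\beta_{i-1}$. Hence
\[
\frac\kappa{800}\sum_{t\ge2}\big(R(\hat f_t)-r\big)_+=\sum_{i\ge1}\beta_{i-1}\big(R(\hat g_i)-r\big)_+ .
\]
Since $\hat g_i$ is Gibbs dominated at level $\beta_i=2\beta_{i-1}$,
\begin{align*}
\E\big[e^{\beta_{i-1}(R(\hat g_i)-r)_+}\big]\le\E_{\rho_{\beta_i}}\big[e^{\beta_{i-1}s_J}\big]
&=1+\frac{\E_\pi[(e^{\beta_{i-1}s_J}-1)e^{-\beta_is_J}]}{\E_\pi[e^{-\beta_i(R_J-r)}]}\\
&\le1+\frac{Z(\beta_{i-1})-Z(\beta_i)}{Z(\beta_i)}=\frac{Z(\beta_{i-1})}{Z(\beta_i)}.
\end{align*}
The first equality holds because $e^{\beta_{i-1}s_J}-1$ vanishes unless $s_J=R_J-r$. The inequality after it uses $R_J-r\le s_J$.

The learners $\hat g_i$ are independent, as they use disjoint observations and fresh draws. The product of the bounds telescopes, and monotone convergence gives
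\begin{equation}\label{eq:mgf}
\E\Big[\exp\Big(\frac\kappa{800}\sum_{t\ge2}\big(R(\hat f_t)-r\big)_+\Big)\Big]\le\frac1{\pi(R_J\le r)}.
\end{equation}
Some $j$ has $R_j\le r$, and risks in the dictionary differ by at most $2/\kappa$. So each of the terms $t=0,1$ is at most $2/\kappa$. Markov's inequality ends the proof.
\end{proof}

For a convex loss, Theorem \ref{th:cum} and Corollary \ref{co} do not require randomization. Let $\tilde f_t$ be the average of $\hat f_t$ over the internal draws, which is a function of the first $t$ observations. Then $R(\tilde f_t)$ is at most the conditional expectation of $R(\hat f_t)$ given all the observations. The bound \eqref{eq:mgf} and the bounds in the proof of Corollary \ref{co} concern expectations of nondecreasing convex functions of the risks. By Jensen's inequality they hold for $\tilde f_t$, with the same constants. In the finite case, computing $\tilde f_t$ costs $O(M^2)$ per round.

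\subsection{The order of the temperature and the need for randomization}

We consider the square loss $\ell(y,a)=(y-a)^2$ with $y,a\in[-1,1]$. It satisfies {\bf (LIST)} with $C_b=4$ and $C_\ell=2$, so that $\kappa=1/8$. A multiple testing argument reverses the inequality of Theorem \ref{th:main} at the level $4n=32\kappa n$.

\begin{thm}\label{th:low}
Let $M\ge2$, $n\ge1$ and $0<\Delta\le1/2$, and let $\pi$ be uniform. There exist a dictionary $f_1,\ldots,f_M$ and distributions $P_1,\ldots,P_M$, with $R_k-R_j=\Delta$ under $P_j$ for all $k\ne j$, such that the following holds.
\begin{enumerate}
\item For every learner $\hat f$ built from $n$ observations, randomized or not, there is $j$ such that under $P_j$
\[
\P(R(\hat f)>r)\ge\rho_{4n}(R_J>r)\qquad\text{for all }R^*\le r<R^*+\Delta/4.
\]
In particular, $\hat f$ is not Gibbs dominated at any level $\beta>4n$.
\item If $\Delta<1/(2nM)$ and $\hat f$ is a deterministic function of the $n$ observations, there is $j$ such that under $P_j$ the learner $\hat f$ is not Gibbs dominated at any level $\beta\ge0$.
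\end{enumerate}
\end{thm}

\begin{proof}
Let $X$ take values in $\{0\}\cup\{-1,1\}^M\subset\R^M$, and let $f_j(x)=x^{(j)}/2$ be half of the $j$th coordinate. Under $P_j$, we set $(X,Y)=(0,0)$ with probability $1-2\Delta$. Otherwise $X$ is uniform on $\{-1,1\}^M$ and, given $X$, the response $Y$ equals $X^{(j)}$ with probability $3/4$ and $-X^{(j)}$ with probability $1/4$.

The law of $X$ does not depend on $j$. Let $\|\cdot\|$ be the associated $L^2$ norm. Under $P_j$, the regression function is $f_j$, so $R(f)-R^*=\|f-f_j\|^2$. We have $\|f_j-f_k\|^2=\Delta$ for $j\neq k$. The events $E_j=\{\|\hat f-f_j\|^2<\Delta/4\}$ are therefore disjoint.

Let $N$ be the number of times $t\le n$ with $X_t\ne0$. The likelihoods of any two indices differ by a factor of at most $3^N$. Under the uniform prior, every posterior probability is thus at most $3^N/(3^N+M-1)$. This is an increasing concave function of $3^N$, and $\E[3^N]=(1+4\Delta)^n\le e^{4n\Delta}$. Writing $\P_j$ for probabilities under $P_j$, we get
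\[
\frac1M\sum_{j=1}^M\P_j(E_j)\le\E\Big[\frac{3^N}{3^N+M-1}\Big]\le\frac1{1+(M-1)e^{-4n\Delta}}.
\]
So $\P_j(E_j^c)\ge\phi((M-1)e^{-4n\Delta})$ for some $j$. For $r$ in the stated range, $E_j^c$ implies $R(\hat f)>r$, and $\rho_\beta(R_J>r)=\phi((M-1)e^{-\beta\Delta})$ is strictly decreasing in $\beta$. This proves the first assertion.

A deterministic $\hat f$ equals a fixed function on the event $\{N=0\}$. This event is then contained in $E_j^c$ for some $j$, and
\[
\P_j(R(\hat f)>R^*)\ge(1-2\Delta)^n\ge1-2n\Delta>1-\frac1M\ge\rho_\beta(R_J>R^*)
\]
for every $\beta\ge0$.
\end{proof}

\subsection{The last iterate of BOA}

For a convex differentiable loss, the BOA procedure of \cite{win} with learning rate $\eta$ starts from positive weights and predicts with $\hat f_t=\sum_j\pi_{j,t}f_j$, where
\[
\pi_{j,t}\propto\pi_{j,t-1}\exp(-\eta\ell_{j,t}-\eta^2\ell_{j,t}^2),\qquad
\ell_{j,t}=\ell'(Y_t,\hat f_{t-1}(X_t))\big(f_j(X_t)-\hat f_{t-1}(X_t)\big).
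\]
Here $\ell'$ is the derivative in the second argument. For the square loss on $[-1,1]$, \cite[Theorem 4.4]{win} requires $\eta\le1/(128(e-1))$. The next result covers all these learning rates.

\begin{thm}\label{th:boa}
Consider the square loss, the constant learners $f_1=-1$ and $f_2=1$, and a response with $\P(Y=1)=1/4$ and $\P(Y=-1)=3/4$. For every $0<\eta\le1/16$, the iterates of BOA satisfy almost surely
\[
R(\hat f_n)-R^*\ge3/4\qquad\text{for infinitely many }n.
\]
Consequently, there is no constant $C$ such that $\P\big(R(\hat f_n)-R^*>C(1+x)/n\big)\le Ce^{-x}$ for all $n\ge1$ and $x>0$.
\end{thm}

\begin{proof}
A constant prediction $a$ has excess risk $a^2+a$. Let $p_t=\pi_{2,t}$, so that $\hat f_t=2p_t-1$. It suffices to show that $p_t\ge3/4$ infinitely often. Put $\xi_t=\log(p_t/(1-p_t))$ and $g=2(\hat f_t-Y_{t+1})$. Then $\ell_{1,t+1}=-2p_tg$ and $\ell_{2,t+1}=2(1-p_t)g$, whence
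\[
\xi_{t+1}-\xi_t=-2\eta g-4\eta^2g^2(1-2p_t).
\]
These increments are bounded. We have $g=-4(1-p_t)$ if $Y_{t+1}=1$, and $g=4p_t$ otherwise. Since $8\eta\le1/2$,
\[
\xi_{t+1}-\xi_t\ge\begin{cases}4\eta(1-p_t)&\text{if }Y_{t+1}=1,\\-12\eta p_t&\text{if }Y_{t+1}=-1.\end{cases}
\]
The conditional mean of the increment is at least $\eta(1-10p_t)$, hence at least $3\eta/8$ when $p_t\le1/16$. On the event that $p_t\le1/16$ for all large $t$, the strong law for bounded martingale differences would give $\xi_t\to+\infty$, a contradiction. So $p_t>1/16$ infinitely often, almost surely.

Let $N=\lceil\log(45)/\eta\rceil$. Each observation $Y=1$ increases $\xi$, and does so by at least $\eta$ as long as $p\le3/4$. If $p_t>1/16$, that is $\xi_t>-\log15$, then $N$ consecutive such observations lead to $\xi_{t+N}\ge\log3$, that is $p_{t+N}\ge3/4$.

Fix $t_0$ and let $E=\{p_s\ge3/4\text{ for some }s\ge t_0\}$. We have shown that, almost surely, $\P(E\mid Y_1,\ldots,Y_t)\ge4^{-N}$ for infinitely many $t$. By L\'evy's zero--one law these conditional probabilities converge to $\1_E$, so $\P(E)=1$. As $t_0$ is arbitrary, the first assertion follows.

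If a constant $C$ as in the statement existed, the probabilities $\P(R(\hat f_n)-R^*\ge3/4)$ would decay exponentially in $n$. The Borel--Cantelli lemma would then contradict the first assertion.
\end{proof}

In this example, the sum $\sum_t(R(\hat f_t)-R^*)_+$ is almost surely infinite for BOA. For BPA it has an exponential tail by Theorem \ref{th:cum}. Moreover, by \eqref{eq:tail} and the Borel--Cantelli lemma, only finitely many of its terms are nonzero, almost surely.

\end{document}
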